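# The Exact Learning Rate of Hinge Loss Ranking with ℓ¹-Penalty and Periodic Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wu proved an upper bound for the excess risk of $\ell^1$-regularized kernel ranking. We determine how far it can be improved for the hinge loss, with objects on the $d$-dimensional torus and a Sobolev kernel of order $r>2d$. We assume a marginal density bounded above and below, comparison probabilities bounded away from zero, and a noise exponent $\alpha\in(0,1)$ with a matching envelope condition. For every such distribution the best rate of the algorithm is exactly $n^{-1/(2+(d-2)\alpha)}$, with no logarithmic factor. The lower bound holds simultaneously for all regularization parameters $\lambda\ge n^{-r/d}$, and for all $\lambda>0$ if $r<3d$. We also find the order of the excess risk at each $\lambda\in[n^{-r/d+\varepsilon},1]$.

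## 1. Introduction

A ranking rule receives two objects and must say which one has the larger label. Let $Z=(X,Y)$ and $Z'=(X',Y')$ be independent with the same law $P$ on $\mathcal X\times\mathbb R$. Put $\sigma=\operatorname{sign}(Y-Y')$, where $\operatorname{sign}0=0$, and
$$\eta(x,x')=\mathbb P(Y>Y'\mid X=x,X'=x'),\qquad A(x,x')=\eta(x,x')-\eta(x',x).$$
Ties are allowed; without them $A=2\eta-1$. For the hinge loss $\phi(t)=(1-t)_+$, the risk $Q(f)=\mathbb E\phi(\sigma f(X,X'))$ takes its minimum $Q^*$ at $f^*=\operatorname{sign}A$.

Given an independent sample $z_i=(x_i,y_i)$, $1\le i\le n$, let $U_n$ denote the average over ordered pairs $i\ne j$, and let $Q_n(f)=U_n\phi(\sigma f)$. For a Mercer kernel $K$ on $\mathcal X^2$, let $\mathcal H^{\rm as}_{K,z}$ consist of the functions $f=\sum_{i,j}a_{ij}K((x_i,x_j),\cdot)$ with $a_{ij}=-a_{ji}$. Let $\Omega_z(f)$ be the least value of $\sum|a_{ij}|$ among the expansions of $f$. Chen and Wu [1] studied
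$$f_{z,\lambda}\in\arg\min_{f\in\mathcal H^{\rm as}_{K,z}}\{Q_n(f)+\lambda\Omega_z(f)\}.\tag{1}$$
Their main theorem bounds $\mathcal E(f_{z,\lambda})+\lambda\Omega_z(f_{z,\lambda})$, where
$$\mathcal E(f)=Q(\pi f)-Q^*$$
and $\pi f$ is $f$ clipped to $[-1,1]$. Our aim is to bound this quantity from both sides, for a fixed distribution and a standard kernel.

Upper bounds for ranking were obtained in [2, 3], and later for the Lasso [4], Gaussian kernels [5] and neural networks [6]. For $\ell^1$-regularized regression, the hypothesis error was reduced in [7] by higher order approximation. Neither upper bounds nor minimax lower bounds determine the rate of a given algorithm on a given distribution. Such rates are known for kernel ridge regression [8, 9], where the estimator has a closed form. To our knowledge, none was known for (1).

Although the rules in (1) have $2d$ variables, our rate involves only $d$. This effect is known for local averaging [10, 11], and we show that it persists for the linear program (1). For $\alpha=1/2$ our exponent is $2/(d+2)$. This is the minimax exponent for classification in dimension $d$ with a Lipschitz regression function and the same noise condition [12]. Our lower bound shows that further smoothness of the distribution does not help (1).

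Section 2 states the results. Sections 3, 4 and 5 treat the approximation, hypothesis and sample errors. Section 6 combines them.

## 2. Assumptions and Main Results

Write $D=2d$, let $\rho_X$ be the law of $X$, and put $\nu=\rho_X\otimes\rho_X$.

**Assumption 1.** We have $\mathcal X=\mathbb R^d/\mathbb Z^d$, and $\rho_X$ has a density bounded above and away from zero. For some $r>D$,
$$K(s,t)=\Phi(s-t),\qquad \Phi(s)=\sum_{m\in\mathbb Z^D}(1+|m|^2)^{-r/2}e^{2\pi i m\cdot s}.$$

Let $\varrho(s)=\inf\{|s-s'|:A(s)A(s')\le0\}$ be the distance from $s\in\mathcal X^2$ to the decision boundary.

**Assumption 2.** There are $c_0,C_0>0$ and $\alpha\in(0,1)$ such that, with $b=(1-\alpha)/\alpha$,

(i) $\eta\ge c_0$;

(ii) $\nu(|A|\le\xi)\le C_0\xi^{\alpha/(1-\alpha)}$ for all $\xi>0$;

(iii) $|A|\le C_0\varrho^{\,b}$.

Condition (ii) is the noise condition (16) of [1], and (iii) is the envelope condition of Steinwart and Scovel [13]. For $\alpha=1/2$, condition (iii) holds whenever $A$ is Lipschitz. Put
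$$\kappa=\frac1{2+(d-2)\alpha},\qquad \beta=\frac1{1+\alpha(r-1)},\qquad \lambda_n=n^{-\kappa/\beta}.$$
Both theorems hold for every minimizer in (1).

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\delta,\varepsilon\in(0,1)$. There are $c,C,n_0>0$ such that for $n\ge n_0$ and each $\lambda\in[n^{-r/d+\varepsilon},1]$, with confidence at least $1-\delta$,*
$$c\,\Psi_n(\lambda)\le\mathcal E(f_{z,\lambda})\le Q(f_{z,\lambda})-Q^*+\lambda\Omega_z(f_{z,\lambda})\le C\,\Psi_n(\lambda),$$
*where*
$$\Psi_n(\lambda)=\lambda^\beta+(n^r\lambda^d)^{-1/((2r-d)(1-\alpha))}.$$
*In particular, $\lambda=\lambda_n$ gives the rate $n^{-\kappa}$.*

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. There are $c,n_0>0$ such that for $n\ge n_0$, with confidence at least $1-\delta$,*
$$\mathcal E(f_{z,\lambda})\ge c\,n^{-\kappa}\qquad\text{for all }\lambda\ge n^{-r/d}.$$
*If $r<3d$, the same is true for all $\lambda>0$.*

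In these ranges, even a choice of $\lambda$ that uses the sample and the distribution cannot improve on $n^{-\kappa}$. For $d\ge2$ this rate is never faster than $n^{-1/2}$. The upper bound passes to the ranking error by the usual comparison inequality. The lower bounds concern the hinge risk only.

For comparison, Lemma 7 and (3) below show that the approximation exponent of [1] is at most $\beta$ here. The exponent in [1, Theorem 8] is therefore less than $\beta/d$. For $\alpha=1/2$ it is less than $2/(d(2d+1))$, whereas the true exponent is $2/(d+2)$.

**Example 5.** Let $m$ be Lipschitz and let $m(X)$ have a square integrable density. Then $t=m(x)-m(x')$ satisfies $\nu(|t|\le\xi)\le C\xi$.

(a) If $Y$ is $m(X)$ plus independent Gaussian noise, Assumption 2 holds with $\alpha=1/2$. For $d\ge2$ one may take $m(x)=a_1\cos2\pi x_1+a_2\cos2\pi x_2$ with $a_1a_2\ne0$. Let $\hat m$ be the least squares fit in this family. The rule $\operatorname{sign}(\hat m(x)-\hat m(x'))$ differs from $f^*$ only where $|A|\le C\|\hat m-m\|_\infty$. Its excess hinge risk is thus $O_P(1/n)$, against $n^{-2/(d+2)}$ for (1).

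(b) Every $\alpha\in(0,1)$ occurs. Take $m(x)=\operatorname{dist}(x_1,\mathbb Z)$, and let $e$ be independent of $X$ and symmetric, with $\mathbb P(|e|\le\xi)=\xi^b$ on $[0,1]$. Let $Y$ be one of $m(X)$, $m(X)+e$, $10-m(X)$, $20-m(X)-e$, chosen independently with equal probabilities. All contributions to $A$ cancel except the two that compare the first case with the second. Hence $A=\operatorname{sign}(t)|t|^b/8$, and Assumption 2 holds.

We now fix notation for the proofs. Norms $\|\cdot\|_1$ and volumes $|B|$ refer to Lebesgue measure. Since $\phi(\sigma g)=1-\sigma g$ for $|g|\le1$,
$$\mathcal E(f)=\int|A|\,|\pi f-f^*|\,d\nu,\qquad Q(f)-Q(\pi f)\ge c_0\int(|f|-1)_+\,d\nu.\tag{2}$$
Splitting the domain at $|A|=\mathcal E(f)^{1-\alpha}$ gives
$$\|\pi f-f^*\|_1\lesssim\mathcal E(f)^\alpha,\qquad \|f-f^*\|_1\lesssim\mathcal E(f)^\alpha+Q(f)-Q^*.\tag{3}$$

For a length $v>0$ define
$$\tau_v=(nv^d)^{-1/2},\qquad \ell_v=\tau_v^{1/b},\qquad \Lambda(v)=\tau_vv^r.$$
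Here $\tau_v$ is the noise level in a cube of side $v$, and $\ell_v$ is the width of the strip in which this noise exceeds $|A|$. With $w_n=n^{-\alpha\kappa}$ we have
$$\ell_v=w_n(w_n/v)^{d/(2b)},\quad \tau_v\ell_v=\ell_v^{1/\alpha}=\tau_v^{1/(1-\alpha)},\quad \Lambda(v)=n^{-r/d}\tau_v^{1-2r/d},\quad \Lambda(w_n)=\lambda_n.\tag{4}$$

Fix $\varepsilon_0>0$, to be chosen in Section 6. A dyadic number $v=2^{-j}$ is *admissible* if $v\le w_n$ and $\tau_v\le n^{-\varepsilon_0}$. Throughout, $n$ is sufficiently large. Implied constants may depend on the constants in the assumptions, on $\varepsilon_0$ and on the order of a moment. Dependence on $\delta$ is shown by a subscript.

## 3. Approximation Error

Let $\mathcal M$ be the space of functions $f=\Phi*\mu$, where $\mu$ is a finite signed measure on $\mathcal X^2$. Let $\|f\|$ be the total variation of $\mu$. Then $\|f\|\le\Omega_z(f)$ on $\mathcal H^{\rm as}_{K,z}$. Fix a power of two $k>r$.

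Write $f=\sum_{j\ge0}f_j$ for a smooth Littlewood–Paley decomposition, so that $f_j$ is a trigonometric polynomial of degree at most $2^{j+1}$. Poisson summation, applied to the dyadic pieces of $(1+|m|^2)^{\mp r/2}$, gives the standard bounds
$$\|f_j\|_1\lesssim2^{-jr}\|f\|,\qquad \|g\|\lesssim\|g\|_1+\sum_{j\ge1}\min_{l\in\{1,k\}}2^{j(r-l)}\|\nabla^lg\|_1\tag{5}$$
for $f\in\mathcal M$ and smooth $g$.

For dyadic $u$, let $\mathcal D_u$ be the partition of $\mathcal X^2$ into dyadic cubes of side $u$, and put
$$[g]_u=\sum_{B\in\mathcal D_u}|B|\sup_B|g|.$$
We have $|B|\sup_B|p|\le\sum_{a\in\{0,1\}^D}u^{|a|}\int_B|\partial^ap|$ for smooth $p$. By Bernstein's inequality, a trigonometric polynomial $p$ of degree at most $N$, with $N\ge1$, therefore satisfies
$$[\nabla^lp]_u\lesssim N^l(1+Nu)^D\|p\|_1,\qquad 0\le l\le k.\tag{6}$$

Let $P_u$ act on each $B\in\mathcal D_u$ as the $L^2(B)$ projection onto algebraic polynomials of degree less than $k$. By scaling,
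$$\sup_B|P_ug|\lesssim|B|^{-1}\int_B|g|.\tag{7}$$
The first lemma is an estimate of Birman–Solomjak type [14].

**Lemma 6.** *For $f\in\mathcal M$ one has $[f-P_uf]_u\lesssim u^r\|f\|$.*

*Proof.* If $2^ju\le1$, Taylor's formula, (6) and (7) give $[f_j-P_uf_j]_u\lesssim(2^ju)^k\|f_j\|_1$. If $2^ju>1$, (6) and (7) give the bound $(2^ju)^D\|f_j\|_1$. Sum over $j$, using (5) and $D<r<k$. □

The function $\varrho$ is 1-Lipschitz and symmetric in $(x,x')$. Moreover, $f^*$ is constant on the open ball of radius $\varrho(s)$ about $s$. Let $\Gamma_w=\{\varrho\le w\}$.

**Lemma 7.** *One has $\min(w,1)\lesssim|\Gamma_w|\lesssim w$. Every $f\in\mathcal M$ satisfies*
$$\|f-f^*\|_1\gtrsim(1+\|f\|)^{-1/(r-1)}.$$

*Proof.* The upper bound for $|\Gamma_w|$ follows from (ii) and (iii) of Assumption 2.

By (ii) and antisymmetry, $f^*$ takes each of the values $\pm1$ on a set of volume $1/2$. The average of $\|f^*(\cdot+a)-f^*\|_1$ over $a\in[0,1]^D$ is thus 1. Fix $a$ for which this norm is at least 1. The triangle inequality gives
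$$\|f^*(\cdot+a/M)-f^*\|_1\ge1/M,\qquad M=1,2,\dots.\tag{8}$$
The difference in (8) vanishes outside $\Gamma_{\sqrt D/M}$. This proves the lower bound for $|\Gamma_w|$.

Let $\Delta^k$ be the $k$th difference with step $a/(kM)$. Since $k$ is a power of two, $\binom ki$ is even for $0<i<k$. Hence $\Delta^k1_{\{A>0\}}(s)$ is odd whenever the indicator takes different values at $s$ and $s+a/M$. By (8), $\|\Delta^kf^*\|_1\ge1/M$. On the other hand,
$$\|\Delta^kf\|_1\lesssim\sum_j\min\{1,(2^j/M)^k\}\|f_j\|_1\lesssim M^{-r}\|f\|.$$
Thus $2^k\|f-f^*\|_1\ge M^{-1}-CM^{-r}\|f\|$. Take $M=\lceil C'(1+\|f\|)^{1/(r-1)}\rceil$ with $C'$ large. □

We next construct rules that differ from $f^*$ only in a strip. Take a smooth $\psi\ge0$ supported in $(-1,1)^d$ whose integer translates sum to 1. For dyadic $v\le1/4$ and a node $p=(p_1,p_2)\in v\mathbb Z^D/\mathbb Z^D$, put
$$\psi_p(x,x')=\psi\Big(\frac{x-p_1}v\Big)\psi\Big(\frac{x'-p_2}v\Big).$$
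For $\ell\ge2\sqrt D\,v$, let $\mathcal N=\{p:\varrho(p)\le\ell\}$ and $\chi=\sum_{p\in\mathcal N}\psi_p$. Then $\chi$ is symmetric, and
$$1_{\Gamma_{\ell/2}}\le\chi\le1_{\Gamma_{2\ell}},\qquad \|\chi\|_1=v^D\,\#\mathcal N.\tag{9}$$

**Lemma 8.** *Let $|e_p|\le1$ and $e_{(p_2,p_1)}=-e_{(p_1,p_2)}$. Then*
$$g=(1-\chi)f^*+\sum_{p\in\mathcal N}e_p\psi_p$$
*is antisymmetric, $|g|\le1$, and $\|g\|\lesssim\ell v^{-r}$.*

*Proof.* For $p\notin\mathcal N$, $f^*$ is constant on the support of $\psi_p$. So $(1-\chi)f^*=\sum_{p\notin\mathcal N}f^*(p)\psi_p$. It follows that $g$ is smooth and antisymmetric, with $|g|\le1$ and $|\nabla^lg|\lesssim v^{-l}$. It is locally constant outside $\Gamma_{2\ell}$, so $\|\nabla^lg\|_1\lesssim\ell v^{-l}$ for $l\in\{1,k\}$. Apply (5). □

## 4. Hypothesis Error

Choose a dyadic $h$ with $h^d\asymp(\log n)/n$, the ratio being sufficiently large. Let $\mathcal G$ be the event that every dyadic cube of side $h$ in $\mathcal X$ contains between 1 and $Cnh^d$ sample points. By Chernoff's bound, $\mathbb P(\mathcal G)\ge1-1/n$. On $\mathcal G$ we have $U_n|g|\lesssim[g]_h$ for all $g$.

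Part (i) below uses the norming set argument of Jetter, Stöckler and Ward [15].

**Lemma 9.** *The following hold on $\mathcal G$.*

*(i) For each antisymmetric $g\in\mathcal M$ there is $\tilde g\in\mathcal H^{\rm as}_{K,z}$ with $\Omega_z(\tilde g)\le2\|g\|$ and $U_n|g-\tilde g|\lesssim h^r\|g\|$.*

*(ii) Let $\gamma=\min\{1,(r-D)/2\}$. For $f\in\mathcal M$ and dyadic $t\le1$,*
$$U_n|\pi f-f^*|\lesssim t^{-D}\|\pi f-f^*\|_1+t^\gamma(\|f\|_1+h^r\|f\|)+h.$$

*Proof.* (i) The points $(x_i,x_j)$ are $\sqrt D\,h$-dense. By Bernstein's inequality, $\|p\|_\infty\le2\max_{i,j}|p(x_i,x_j)|$ for trigonometric polynomials of degree at most $c/h$.

Write $g=\Phi*\mu$. The Hahn–Banach theorem gives a measure $\tilde\mu$ on these points that agrees with $\mu$ on all such polynomials and has total variation at most $2\|g\|$. The Littlewood–Paley pieces of $\Phi*(\mu-\tilde\mu)$ vanish for $2^{j+1}\le c/h$. By (5) and (6),
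$$[\Phi*(\mu-\tilde\mu)]_h\lesssim\sum_{2^{j+1}>c/h}(2^jh)^D2^{-jr}\|g\|\lesssim h^r\|g\|.$$
Let $\tilde g$ be the antisymmetric part of $\Phi*\tilde\mu$. Taking this part increases neither the coefficient norm nor the empirical distance to $g$.

(ii) The cubes of $\mathcal D_h$ on which $f^*$ is not constant lie in $\Gamma_{\sqrt Dh}$ and contribute $O(h)$. On any other cube $B$,
$$\sup_B|\pi f-f^*|\le t^{-D}|B|^{-1}\int_B|\pi f-f^*|+\omega_B(f),$$
where $\omega_B(f)$ is the largest oscillation of $f$ on a dyadic subcube of side $th$. For a trigonometric polynomial $p$ of degree at most $N$, (6) gives
$$\sum_B|B|\,\omega_B(p)\lesssim(1+Nh)^D\min\{1,Nth\}\|p\|_1.$$
Apply this to $\sum_{2^jh\le1}f_j$, whose $L^1$ norm is at most $\|f\|_1+Ch^r\|f\|$, and to each remaining $f_j$. The bounds are summable because $\min\{1,Nth\}\le(Nth)^\gamma$ and $D+\gamma<r$. □

The next lemma controls very small $\lambda$. Bumps with nearest neighbour radii were used in a similar way by Rakhlin and Zhai [16].

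**Lemma 10.** *If $r<3d$, then with confidence at least $1-\delta$ one has $\Omega_z(f_{z,\lambda})\le C_\delta n^{r/d}$ for all $\lambda>0$.*

*Proof.* Let $q_i=\min\{1/2,\min_{j\ne i}|x_i-x_j|\}$ and $q_{ij}=\min\{q_i,q_j\}/2$. The open balls with centres $(x_i,x_j)$ and radii $q_{ij}$ are disjoint. Let $\omega_{ij}$ be a fixed smooth bump rescaled to this ball, with value 1 at the centre. For $l=0$ and $l=k$, disjointness gives the Sobolev bound
$$\Big\|\sum c_{ij}\omega_{ij}\Big\|_{H^l}^2\lesssim\sum c_{ij}^2q_{ij}^{D-2l}.$$
By interpolation of weighted $\ell^2$ spaces it also holds for $l=r/2$. The space $H^{r/2}$ is the reproducing kernel Hilbert space of $K$; we write $\|\cdot\|_K$ for its norm.

Almost surely the Gram matrix is invertible. Let $F=\sum a_{ij}K((x_i,x_j),\cdot)$ interpolate the values $\sigma_{ij}=\operatorname{sign}(y_i-y_j)$. By uniqueness, $a_{ij}=-a_{ji}$. Since $F$ is the interpolant of least norm, $\|F\|_K\le\|\sum\sigma_{ij}\omega_{ij}\|_K$. Therefore
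$$\sum|a_{ij}|=\Big\langle F,\sum\operatorname{sign}(a_{ij})\omega_{ij}\Big\rangle_K\lesssim\sum_{i,j}q_{ij}^{D-r}\lesssim n\sum_iq_i^{D-r}.$$
We have $\mathbb P(q_i\le t)\lesssim nt^d$ and $r-D<d$. The right side thus has expectation $O(n^{r/d})$. Finally, $F$ minimizes $Q_n$, so $\Omega_z(f_{z,\lambda})\le\Omega_z(F)$. Apply Markov's inequality. □

We now give two bounds for the optimal value
$$J(\lambda)=Q_n(f_{z,\lambda})+\lambda\Omega_z(f_{z,\lambda})-Q_n(f^*).$$
On $\mathcal G$, Lemma 9(i) shows that every $g$ from Lemma 8 satisfies
$$J(\lambda)\le Q_n(g)-Q_n(f^*)+C(\lambda+h^r)\ell v^{-r}.\tag{10}$$

**Proposition 11.** *With confidence at least $1-\delta$, one has $J(\lambda)\le C_\delta\max\{\lambda,\lambda_n\}^\beta$ for all $\lambda\in(0,1]$.*

*Proof.* For dyadic $v\in[w_n/8,1/4]$, take $\ell=2\sqrt D\,v$ and $e_p=0$. Then $Q_n(g)-Q_n(f^*)=U_n(\sigma\chi f^*)$. This statistic has mean $O(v^{1+b})$ and variance $O(v/n)$.

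Since $nw_n^{1+2b}\ge nw_n^{d+2b}=1$, it exceeds its mean by $Mv^{1+b}$ with probability $O(M^{-2}(w_n/v)^{1+2b})$. These probabilities sum to $O(M^{-2})$. Hence, with the required confidence, (10) gives
$$J(\lambda)\le C_\delta v^{1+b}+C(\lambda+h^r)v^{1-r}$$
for all these $v$. Now $h^r\le\lambda_n=w_n^{r+b}$ and $\beta=(1+b)/(r+b)$. Choose $v\asymp\max\{\lambda,\lambda_n\}^{1/(r+b)}$. □

The second bound shows that for small $\lambda$ the algorithm gains by fitting the noise.

**Proposition 12.** *There is $c_1>0$ such that for each admissible $v$, with confidence at least $1-Cv/\ell_v-1/n$,*
$$J(\lambda)\le-c_1\tau_v\ell_v\qquad\text{for all }\lambda\le c_1\Lambda(v).$$

*Proof.* Let $V_p=U_n(\sigma\psi_p)$, and write $\psi_p(x,x')=\psi_1(x)\psi_2(x')$. We first show that
$$\mathbb E|V_p|\gtrsim v^D\tau_v\tag{11}$$
whenever $\psi_1$ and $\psi_2$ have disjoint supports.

Put $m_i=\mathbb E\psi_i(X)\asymp v^d$. Let $\mu_i$ be the law of $Y$ under the weight $\psi_i(X)/m_i$, and let $G_i(y)=\int\operatorname{sign}(y-y')\,d\mu_i(y')$. Take independent $Y_1,Y_2\sim\mu_1$ and $Y_1',Y_2'\sim\mu_2$.

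The event $\{Y_1>Y_1',\,Y_2<Y_2'\}$ has probability at least $c_0^2$. On it, either $Y_2\le Y_1'<Y_1$ or $Y_1'<Y_2<Y_2'$. As the sign function is monotone,
$$\mathbb E|G_2(Y_1)-G_2(Y_2)|=\mathbb E|\operatorname{sign}(Y_1-Y_1')-\operatorname{sign}(Y_2-Y_1')|,$$
which is at least the probability of the first alternative. Likewise, $\mathbb E|G_1(Y_1')-G_1(Y_2')|$ is at least that of the second. Thus
$$\int|G_2|\,d\mu_1+\int|G_1|\,d\mu_2\ge c_0^2/2.\tag{12}$$

Hoeffding's decomposition reads $V_p-\mathbb EV_p=L+R$, where
$$L=\frac1n\sum_i(H(z_i)-\mathbb EH),\qquad H(x,y)=m_2\psi_1(x)G_2(y)-m_1\psi_2(x)G_1(y),$$
and $(\mathbb ER^2)^{1/2}\lesssim v^d/n=v^D\tau_v^2$. The function $H$ is $O(v^d)$ and is supported on a set of probability $O(v^d)$. By (12), $\mathbb E|H|\asymp v^{2d}$. The Cauchy–Schwarz inequality gives $\mathbb EH^2\asymp v^{3d}$, and hence $\operatorname{Var}H\asymp v^{3d}$. Consequently,
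$$\mathbb EL^2\asymp(v^D\tau_v)^2,\qquad \mathbb EL^4\lesssim(\mathbb EL^2)^2+v^{5d}/n^3\lesssim(\mathbb EL^2)^2.$$
Hölder's inequality yields $\mathbb E|L|\gtrsim v^D\tau_v$. Since $\tau_v\to0$ and $2\mathbb E|V_p|\ge\mathbb E|V_p-\mathbb EV_p|$, (11) follows.

Now take $\ell=a_1\ell_v$, with $a_1>0$ a small constant, and $e_p=\operatorname{sign}V_p$ in Lemma 8. We may assume that $v/\ell$ is below any fixed constant, since otherwise the stated confidence is negative for large $C$. The empirical gain is
$$F:=Q_n(f^*)-Q_n(g)=\sum_{p\in\mathcal N}|V_p|-U_n(\sigma\chi f^*).$$
Estimate (11) applies to all but $O(v^{-d})$ nodes. By (9), Lemma 7 and the envelope condition,
$$\mathbb EF\ge c\tau_v(\ell-Cv^d)-C\ell^{1+b}\gtrsim\tau_v\ell$$
once $a_1$ is small enough, because $\ell^b=a_1^b\tau_v$.

Deleting the terms that involve $z_i$ changes $F$ by at most
$$\frac4n\cdot\frac1{n-1}\sum_{j\ne i}\chi(x_i,x_j).$$
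The average here lies in $[0,1]$ and has mean $O(\ell)$. The Efron–Stein inequality gives $\operatorname{Var}F\lesssim\ell/n$. So $F\gtrsim\tau_v\ell_v$ outside an event of probability $O(1/(n\tau_v^2\ell_v))=O(v^d/\ell_v)$.

Insert this in (10). By (4) and admissibility, $h^r=o(\Lambda(v))$, and the claim follows. □

## 5. Sample Error

Define signed measures on $\mathcal X^2$ by
$$m^\pm(S)=(U_n-\mathbb E)\,1\{(x,x')\in S,\ \sigma=\pm1\}.$$
Let $R_n(f)=Q_n(f)-Q(f)$. Ties contribute a constant loss, so
$$R_n(f)-R_n(g)=\sum_\pm\int\big(\phi(\pm f)-\phi(\pm g)\big)\,dm^\pm.\tag{13}$$

Let $\mathcal S$ consist of the Boolean combinations of at most $N_0$ polynomial inequalities of degree less than $k$, where $N_0=N_0(d,k)$ is sufficiently large. For $B\in\mathcal D_u$ put
$$\Xi_B=1+\frac1{|B|\tau_u}\max_\pm\sup_{S\in\mathcal S}|m^\pm(S\cap B)|.$$
The next lemma is the reason why the rate involves $d$ rather than $2d$.

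**Lemma 13.** *If $nu^d\ge1$ and $p\ge2$, then $\mathbb E\,\Xi_B^p\le C_p$.*

*Proof.* Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with empirical measures $P'$ and $P''$. Then $U_n$ is the average of $P'\otimes P''$ over all splits. By convexity it suffices to treat one split.

Write $B=I\times I'$. When either argument is fixed, the sections of the sets $\{(x,x')\in S\cap B,\ \sigma=\pm1\}$ belong to a class of bounded VC dimension in $I\times\mathbb R$ or $I'\times\mathbb R$. Let $D'$ and $D''$ be the suprema of $|P'-P|$ and $|P''-P|$ over these classes. Since
$$P'\otimes P''-P\otimes P=(P'-P)\otimes P''+P\otimes(P''-P),$$
the deviation is at most $D'P''(I'\times\mathbb R)+\rho_X(I)D''$.

We use the following maximal inequality [17, Theorems 2.6.7 and 2.14.1]. For a VC class of subsets of a set $E$ and an empirical measure $P_m$ of $m$ points,
$$\big\|\sup_S|P_m(S)-P(S)|\big\|_{L^p}\le Cm^{-1/2}\big\|P_m(E)^{1/2}\big\|_{L^p},$$
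where $C$ depends only on $p$ and the VC dimension. As $nu^d\ge1$, the empirical masses of $I\times\mathbb R$ and $I'\times\mathbb R$ have $L^p$ norms $O(u^d)$. So $D'$ and $D''$ have $L^p$ norms $O((u^d/n)^{1/2})$. By independence of the two parts, the deviation has $L^p$ norm $O(u^d(u^d/n)^{1/2})=O(|B|\tau_u)$. □

**Proposition 14.** *There is $C_1\ge1$ with the following property. For admissible $v$ and $T\ge1$ there is a random variable $\zeta_{v,T}\ge0$ with*
$$\mathbb E\zeta_{v,T}\lesssim\tau_v(v+\ell_v/T)$$
*such that, with confidence at least $1-1/n$, all $f\in\mathcal M$ satisfy*
$$Q_n(f)-Q_n(f^*)\ge\tfrac12(Q(f)-Q^*)-C_1T\tau_v\mathcal E(f)^\alpha-C_1\Lambda(v)\|f\|-\zeta_{v,T}.\tag{14}$$

*Proof.* Let $u_0$ be the smallest dyadic number with $nu_0^d\ge1$, so that $\tau_{u_0}\asymp1$. Let $f^\circ$ equal $f^*$ on the cubes of $\mathcal D_v$ where $f^*$ is constant, and 0 on the others. Then $|f^\circ-f^*|\le1_\Gamma$, where $\Gamma=\Gamma_{\sqrt Dv}$. We apply (13) along the chain
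$$f^\circ,\quad P_vf,\quad P_{v/2}f,\quad\dots,\quad P_{u_0}f,\quad f.$$

For $B\in\mathcal D_u$ with $u_0<u\le v$, put $d_B=\sup_B|P_{u/2}f-P_uf|$. On $B$, the integrands in (13) for this link are bounded by $d_B$ and have level sets in $\mathcal S$. Integrating over the levels shows that $B$ contributes at most
$$C|B|\tau_u\Xi_Bd_B.\tag{15}$$
The same bound holds for the last link, with $u=u_0$ and $d_B=\sup_B|f-P_{u_0}f|$. Indeed, the total variation of $m^\pm$ on $B$ is at most $|m^\pm(B)|+2\nu(B)$.

By (7) and Lemma 6,
$$\sum_{B\in\mathcal D_u}|B|d_B\lesssim u^r\|f\|\quad(u\ge u_0),\qquad |B|d_B\lesssim\int_B|f-f^\circ|\quad(u>u_0).\tag{16}$$
The second estimate uses that $f^\circ$ is constant on $B$. In the same way, a cube $B\in\mathcal D_v$ contributes at most $C\tau_v\Xi_B\int_B|f-f^\circ|$ to the first link.

Call $B\in\mathcal D_u$ *exceptional* if $\Xi_B>(v/u)^d$. By (16), the terms (15) of the other cubes sum to at most
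$$C\sum_{u\le v}\tau_u(v/u)^du^r\|f\|=C\Lambda(v)\|f\|\sum_{u\le v}(u/v)^{r-3d/2}\lesssim\Lambda(v)\|f\|.$$
An exceptional cube satisfies $\tau_u\Xi_B\le\tau_v(u/v)^{d/2}\Xi_B^2$. Let $B_u(s)$ be the cube of $\mathcal D_u$ containing $s$, and define, with $C$ large,
$$W(s)=C\tau_v\sum_{u_0\le u\le v}(u/v)^{d/2}\,\Xi_{B_u(s)}^2.$$
Lemma 13 gives $\mathbb EW(s)^p\lesssim\tau_v^p$ for each fixed $p\ge1$.

The partition $\mathcal D_{u_0}$ has at most $n^2$ cubes, and $W$ is constant on each. Also $\tau_v\le n^{-\varepsilon_0}$ and $(v/u_0)^d\gtrsim n^{2\varepsilon_0}$. By Markov's inequality with large $p$, with confidence $1-1/n$ no cube of $\mathcal D_{u_0}$ is exceptional and $W\le c_0/2$ everywhere. On this event,
$$|R_n(f)-R_n(f^\circ)|\le\int W|f-f^*|\,d\nu+\int_\Gamma W\,d\nu+C\Lambda(v)\|f\|.$$
Since $|f-f^*|\le|\pi f-f^*|+(|f|-1)_+$, (2) and (3) give
$$\int W|f-f^*|\,d\nu\le\tfrac12(Q(f)-Q^*)+CT\tau_v\mathcal E(f)^\alpha+2\int(W-T\tau_v-|A|/2)_+\,d\nu.$$
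Thus (14) holds with
$$\zeta_{v,T}=|R_n(f^\circ)-R_n(f^*)|+\int_\Gamma W\,d\nu+2\int(W-T\tau_v-|A|/2)_+\,d\nu.$$

The first term comes from a centred $U$-statistic of variance $O(v/n)$, and $v/n\le(v\tau_v)^2$. The second has mean $O(v\tau_v)$. For the third, use $(W-a)_+\le W^pa^{1-p}$ with $p=2+1/b$. By Assumption 2(ii), its mean is at most
$$C\tau_v^{2+1/b}\int(T\tau_v+|A|)^{-1-1/b}\,d\nu\lesssim\tau_v^{1+1/b}/T=\tau_v\ell_v/T.\qquad\square$$

## 6. Proofs of Theorems 3 and 4

Write $f=f_{z,\lambda}$. It suffices to obtain failure probabilities bounded by a fixed multiple of $\delta$. For admissible $v$ and $\lambda\ge2C_1\Lambda(v)$, inequality (14) implies
$$\tfrac12\big(Q(f)-Q^*+\lambda\Omega_z(f)\big)\le J(\lambda)+C_1T\tau_v\mathcal E(f)^\alpha+\zeta_{v,T}.\tag{17}$$

*Step 1: the upper bound.* Take $T=1$. By Young's inequality, $C_1\tau_v\mathcal E(f)^\alpha\le\mathcal E(f)/4+C\tau_v\ell_v$. Since $v\le w_n\le\ell_v$, we have $\mathbb E\zeta_{v,1}\lesssim\tau_v\ell_v$ and $\lambda_n^\beta\le\tau_v\ell_v$. By Proposition 11 and Markov's inequality, with confidence $1-\delta$,
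$$Q(f)-Q^*+\lambda\Omega_z(f)\le C_\delta(\lambda^\beta+\tau_v\ell_v)\qquad\text{for all }\lambda\in[2C_1\Lambda(v),1].\tag{18}$$

*Step 2: the lower bound for small $\lambda$.* Put $I_v=[2C_1\Lambda(v),2C_1\Lambda(2v))$. As $\Lambda(v)=n^{-1/2}v^{r-d/2}$, there is a fixed power of two $M$ with $2C_1\Lambda(2v)\le c_1\Lambda(Mv)$ for all $v$.

Let $v\le w_n/M$ be admissible. Proposition 12 at scale $Mv$ gives $J(\lambda)\le-c\tau_v\ell_v$ on $I_v$. By Markov's inequality, $\zeta_{v,T}\le c\tau_v\ell_v/2$ outside an event of probability $O(v/\ell_v+1/T)$. The left side of (17) is nonnegative. Hence
$$\mathcal E(f)\gtrsim(\ell_v/T)^{1/\alpha}\qquad\text{for all }\lambda\in I_v,\tag{19}$$
outside an event of probability $O(w_n/\ell_v+1/T+1/n)$.

Choose a dyadic $v_0\in(aw_n/2,aw_n]$. By (4), the sum of $w_n/\ell_v$ over dyadic $v\le v_0$ is $O(a^{d/(2b)})$. Fix $a=a(\delta)\le1/M$ so that this sum is at most $\delta$. Put $\lambda_0=2C_1\Lambda(v_0)$, so that $\lambda_0\asymp_\delta\lambda_n$. We shall take $\varepsilon_0<\alpha\kappa b$, which makes $v_0$ admissible.

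*Step 3: the lower bound for $\lambda\ge\lambda_0$.* Work on the event (18) with $v=v_0$. For $\lambda\in[\lambda_0,1]$ put $w=\lambda^{1/(r+b)}$. Then
$$Q(f)-Q^*\le C_\delta w^{1+b},\qquad \|f\|\le C_\delta w^{1-r}.$$
Lemma 7 and (3) give
$$c_\delta w\le\|f-f^*\|_1\le C\mathcal E(f)^\alpha+C_\delta w^{1+b}.$$
So $\mathcal E(f)\ge c_\delta w^{1/\alpha}=c_\delta\lambda^\beta$, provided $\lambda$ is below some constant $\lambda_1(\delta)>0$.

If $\lambda\ge\lambda_1$, comparison with the zero function gives $\|f\|\le1/\lambda_1$. These functions are equicontinuous and vanish on the diagonal. Thus $|f|\le1/2$ on a fixed neighbourhood of the diagonal, and (3) gives $\mathcal E(f)\ge c_\delta$. Altogether,
$$\mathcal E(f)\ge c_\delta\min\{\lambda,1\}^\beta\qquad\text{for all }\lambda\ge\lambda_0.\tag{20}$$

*Proof of Theorem 3.* Take $\varepsilon_0<\min\{\alpha\kappa b,\ \varepsilon d/(2r)\}$. If $\lambda\ge\lambda_0$, then $\Psi_n(\lambda)\asymp_\delta\lambda^\beta$. The claim follows from (20) and from (18) with $v=v_0$.

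If $\lambda<\lambda_0$, choose the dyadic $v<v_0$ with $\lambda\in I_v$. By (4), $\tau_v\asymp(n^r\lambda^d)^{-1/(2r-d)}$. So $v$ is admissible and $\Psi_n(\lambda)\asymp\tau_v\ell_v=\ell_v^{1/\alpha}$. Apply (18), and (19) with $T=1/\delta$. □

*Proof of Theorem 4.* The range $\lambda\ge\lambda_0$ is covered by (20). Let $v_*$ be the smallest admissible scale and put $\lambda_*=2C_1\Lambda(v_*)$. For each dyadic $v\in[v_*,v_0)$ apply (19) with $T=\ell_v/w_n$. The failure probabilities sum to $O(\delta+n^{-1}\log n)$. We obtain $\mathcal E(f)\gtrsim w_n^{1/\alpha}=n^{-\kappa}$ for all $\lambda\in[\lambda_*,\lambda_0)$.

It remains to treat $\lambda<\lambda_*$. In both cases of the theorem,
$$\|f\|\le C_\delta n^{r/d}.\tag{21}$$
For $\lambda\ge n^{-r/d}$ this follows from $\lambda\Omega_z(f)\le1$, and for $r<3d$ from Lemma 10.

We have $\tau_{v_*}\asymp n^{-\varepsilon_0}$. Proposition 12 at scale $Mv_*$ gives, for all $\lambda<\lambda_*$,
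$$U_n|\pi f-f^*|\ge Q_n(f^*)-Q_n(\pi f)\ge Q_n(f^*)-Q_n(f)\gtrsim n^{-\varepsilon_0/(1-\alpha)}.\tag{22}$$
Apply (14) with $v=v_*$ and $T=1$. Its left side is negative, and $\zeta_{v_*,1}\le1$ with probability tending to one. By (4) and (21), $Q(f)-Q^*\le C_\delta n^{2r\varepsilon_0/d}$. Together with (3) and (21), this yields
$$\|f\|_1+h^r\|f\|\le C_\delta n^{2r\varepsilon_0/d}.$$

In Lemma 9(ii) take $t\asymp n^{-C_2\varepsilon_0}$, where $C_2\gamma=2r/d+1/(1-\alpha)+1$. If $\varepsilon_0<(1-\alpha)/d$, the last two terms in that lemma are of smaller order than the right side of (22). Hence, by (3),
$$\mathcal E(f)^\alpha\gtrsim\|\pi f-f^*\|_1\gtrsim n^{-(C_2D+1/(1-\alpha))\varepsilon_0}.$$
The constant $C_2$ depends only on $d$, $r$ and $\alpha$. Choosing $\varepsilon_0$ small in terms of these three numbers gives $\mathcal E(f)\gtrsim n^{-\kappa}$. □

## References

[1] H. Chen and J. Wu, "Regularized ranking with convex losses and $\ell^1$-penalty," *Abstract and Applied Analysis*, vol. 2013, Article ID 927827, 2013.

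[2] S. Clémençon, G. Lugosi, and N. Vayatis, "Ranking and empirical minimization of U-statistics," *The Annals of Statistics*, vol. 36, pp. 844–874, 2008.

[3] W. Rejchel, "On ranking and generalization bounds," *Journal of Machine Learning Research*, vol. 13, pp. 1373–1392, 2012.

[4] W. Rejchel, "Oracle inequalities for ranking and U-processes with Lasso penalty," arXiv:1512.05698.

[5] G. Lei and L. Shi, "Pairwise ranking with Gaussian kernels," arXiv:2304.03185.

[6] J. Zhou, S. Huang, H. Feng, P. Wang, and D.-X. Zhou, "Fine-grained analysis of non-parametric estimation for pairwise learning," arXiv:2305.19640.

[7] H.-Y. Wang, Q.-W. Xiao, and D.-X. Zhou, "An approximation theory approach to learning with $\ell^1$ regularization," *Journal of Approximation Theory*, vol. 167, pp. 240–258, 2013.

[8] Y. Li, H. Zhang, and Q. Lin, "On the saturation effect of kernel ridge regression," in *International Conference on Learning Representations*, 2023.

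[9] Y. Li, H. Zhang, and Q. Lin, "On the asymptotic learning curves of kernel ridge regression under power-law decay," in *Advances in Neural Information Processing Systems*, 2023.

[10] W. Stute, "Conditional U-statistics," *The Annals of Probability*, vol. 19, pp. 812–825, 1991.

[11] B. S. Graham, F. Niu, and J. L. Powell, "Minimax risk and uniform convergence rates for nonparametric dyadic regression," arXiv:2012.08444.

[12] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *The Annals of Statistics*, vol. 35, pp. 608–633, 2007.

[13] I. Steinwart and C. Scovel, "Fast rates for support vector machines using Gaussian kernels," *The Annals of Statistics*, vol. 35, pp. 575–607, 2007.

[14] M. Š. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mathematics of the USSR-Sbornik*, vol. 2, pp. 295–317, 1967.

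[15] K. Jetter, J. Stöckler, and J. D. Ward, "Error estimates for scattered data interpolation on spheres," *Mathematics of Computation*, vol. 68, pp. 733–747, 1999.

[16] A. Rakhlin and X. Zhai, "Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon," in *Conference on Learning Theory*, 2019.

[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
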